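\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\round}{\mathrm{round}}

\title{Which Cardinality Constraints Can Be Learned End to End?\\ A Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neuro-symbolic learner sees raw inputs with correct answers. It must learn both a perception module and unknown logical rules over the latent symbols. We determine when this reduces to ordinary supervised learning, for rules that are cardinality constraints $b_{\min}\le w^{\tp}(z;y)\le b_{\max}$. The deciding parameter is the slack $b_{\max}-b_{\min}$. At slack zero there is a polynomial-time reduction that uses no solver. It works for every data distribution and for rules of any number and width, and it returns explicit constraints all of whose solutions are correct on most inputs. At slack one, a reduction exists if it may call a MaxSAT solver, but under the Learning with Errors assumption none runs in polynomial time on its own. At slack two, every reduction needs exponentially many examples or calls to the supervised learner, whatever its computing power. Equalities with zero, one and two auxiliary variables fall into the same three classes. For equalities we also recover the Boolean rules themselves, in a time whose exponent depends on their leverage and not on their width.
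\end{abstract}

\section{Introduction}\label{sec:intro}

A person who studies enough pictures of solved puzzles learns to read the pictures and works out the rules. End-to-end neuro-symbolic learning asks a machine to do the same. The symbols $z$ in the input $x$ are never labeled, the rules are not given, and the only supervision is a correct answer $y$. The difficulty is a circular one: perception needs the rules for a training signal, and the rules are stated over symbols that only perception can supply.

Li et al.~\citep{li2023} attack this problem by representing the rules as cardinality constraints and fitting them by Boolean least squares, in alternation with a network. Their training uses no solver, and it recovers all $324$ rules of visual Sudoku. Their analysis concerns convergence to stationary points and the chance that two learned rules coincide. It does not show that the learned constraints are correct. They also observe that their method favors equalities, and they suggest auxiliary variables as a way to reach inequalities.

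This leaves two questions. Can the circularity be broken efficiently, with a guarantee on the answers? And does the preference for equalities belong to one algorithm or to the problem? The learning theory we know of answers neither. It either (1) takes the rules as given~\citep{tao2024,he2025}, or (2) treats unknown rules through sample complexity or identifiability, with no bound on running time~\citep{wang2023,bortolotti2025}.

We answer both questions. To separate the cost of weak supervision from the cost of fitting a network, we give the learner a supervised learning routine as a black box. The problem then falls into three classes, according to whether the \emph{slack} $b_{\max}-b_{\min}$ is zero, one or larger (Theorem~\ref{thm:main}). To our knowledge, the first case is the first distribution-free polynomial-time reduction from learning perception and unknown rules together to supervised learning. It assumes no independence between symbols, no spectral gap, no pretraining and no uniqueness of the answer. The other two cases show that no method built on such a black box can extend this guarantee to inequalities, or even to a single auxiliary variable.

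The boundaries come from the least squares loss itself. Up to slack one, a rule holds exactly when its count is as close to $(b_{\min}+b_{\max})/2$ as an integer can be. When two answers to the same input are compared under this loss, the products of latent symbols cancel. What remains involves one symbol at a time, and supervised learning can control it. At slack zero the comparison stays valid over the reals, so linear algebra suffices. At slack one it needs integrality, and we show that a lattice cryptosystem can be hidden in the rounding. At slack two the answer can be independent of every single symbol.

\noindent\emph{Organization.} Section~\ref{sec:framework} sets up the problem and states the trichotomy. Section~\ref{sec:method} gives the algorithms and the individual bounds, and Section~\ref{sec:cases} applies them to standard tasks. Sections~\ref{sec:related}--\ref{sec:conclusion} discuss earlier work, limitations and conclusions. The proofs are in the appendices.

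\section{Neuro-symbolic Learning Framework}\label{sec:framework}

Let $\B=\{0,1\}$. An unknown perception map $h=(h_1,\dots,h_u)\colon\X\to\B^u$ assigns latent symbols $z=h(x)$ to an input $x$. Answers are vectors $y\in\B^v$. There are $m$ unknown rules, each of the form
\begin{equation}\label{eq:rule}
b\le a^{\tp}z+w^{\tp}y\le b+\Delta ,
\end{equation}
where $a,w,b$ are integral, $\Delta\ge0$ is an integer, and $\|a\|_1+\|w\|_1+|b|\le B$. We take $B\ge v$. The \emph{slack} of the system is the largest $\Delta$ among its rules. A rule is \emph{Boolean} if $a$ and $w$ have entries in $\B$, as in~\citep{li2023}; then $B=2(u+v)$ suffices. Our upper bounds allow integer coefficients, and our lower bounds in terms of slack use only Boolean rules.

An answer is \emph{valid} for $x$ if it satisfies all rules with $z=h(x)$. Examples $(x,y)$ are drawn independently from a distribution $\D$. We assume only that $y$ is valid for $x$ almost surely.

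\subsection{Correctness of Learned Constraints}

The learner outputs constraints that define, for each $x$, a set $C(x)\subseteq\B^v$ of accepted answers. A solver may return any member of this set, so every member should be valid. We define
\[
\err(C)=\Pr_{(x,y)\sim\D}\big[\,y\notin C(x)\ \text{ or }\ C(x)\text{ contains an answer that is invalid for }x\,\big].
\]
With probability at least $1-\err(C)$, the learned constraints are therefore satisfiable and any exact solver returns a correct answer.

\subsection{Supervised Learning as a Subroutine}

A \emph{supervised learner for $h$} is a routine $\A$ with the following guarantee. It receives $\gamma,\delta\in(0,1)$ and $\lceil(d/(\gamma\delta))^{c}\rceil$ independent samples from any distribution of pairs $(x,\ell)\in\X\times\{\pm1\}$. With probability at least $1-\delta$ it returns $g\colon\X\to[0,1]$ such that
\begin{equation}\label{eq:oracle}
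\E[\ell\, g(x)]\ge\max_{j\le u}\E[\ell\, h_j(x)]-\gamma .
\end{equation}
Here $d$ measures the capacity of the model and $c\ge4$ is a fixed constant. In words, $\A$ fits a binary label about as well as the best single true symbol does. Any agnostic learner with this sample bound, for a class containing the $h_j$, qualifies. An example is empirical risk minimization over networks of VC dimension $O(d)$. A call costs the length of its input, and evaluating a returned $g$ costs one step.

An \emph{end-to-end learner} receives $u,v,m,B,d,\varepsilon,\delta$, examples from $\D$, and access to $\A$. For every $h$, every system of the allowed kind, every $\D$ and every supervised learner for $h$, it must achieve $\err(C)\le\varepsilon$ with probability at least $1-\delta$. Its output may evaluate hypotheses returned during training. It is \emph{efficient} if both training and the test ``$y'\in C(x)$'' take time polynomial in $u,v,m,B,d,1/\varepsilon,1/\delta$ and the length of $x$.

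We also consider \emph{equalities with $j$ auxiliary variables}. These are rules $a^{\tp}z+w^{\tp}y+o^{\tp}\chi=b$ with $o\in\{0,\pm1\}^j$. An answer is valid if one assignment $\chi\in\B^j$ satisfies all of them, and $\chi$ is never observed.

One lower bound uses the decisional Learning with Errors (LWE) assumption~\citep{regev2009} with polynomial modulus, in the following form. Let $q$ be the least prime with $q\ge k^8$, and let $n=k^2$. Draw $A\in\mathbb{Z}_q^{k\times n}$ and $s\in\mathbb{Z}_q^k$ uniformly, and draw $e\in\mathbb{Z}^n$ with independent entries, $\Pr[e_i=j]\propto\exp(-j^2/(2k))$. The assumption is that no probabilistic polynomial-time algorithm distinguishes $(A,A^{\tp}s+e\bmod q)$ from uniform with non-negligible advantage.

\begin{theorem}[Trichotomy]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(i)] Systems of slack $0$ have an efficient end-to-end learner.
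\item[(ii)] Systems of slack at most $1$ have an end-to-end learner that is efficient given a MaxSAT oracle. Under LWE, they have no efficient end-to-end learner.
\item[(iii)] Systems of slack at most $2$ have no end-to-end learner that uses polynomially many examples and calls to $\A$, even with unlimited computation.
\end{enumerate}
The same three statements hold for equalities with zero, one and two auxiliary variables, respectively.
\end{theorem}
\noindent\emph{Remarks.} The three parts follow from Theorems~\ref{thm:zero}, \ref{thm:one}, \ref{thm:lwe} and~\ref{thm:two}. Appendix~\ref{app:main} makes the deduction and treats auxiliary variables.

\section{Algorithms and Analysis}\label{sec:method}

Our learners never guess the symbols. They predict statistics $\Psi(y)$ of the answer from the input, and they stop when the residual is almost uncorrelated with every true symbol. By~\eqref{eq:oracle}, this condition can be certified without seeing a symbol. The prediction itself may remain poor, since a good one could require solving the puzzle. We will see that it is nevertheless accurate enough to enforce the rules.

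\subsection{Algorithms}

{\bf Perception training.} Fix a map $\Psi\colon\B^v\to\B^n$, a convex set $\K\subseteq[0,1]^n$ containing its image, and a finite list $\mathcal{T}$ of efficiently computable \emph{tests} $t\colon\K\to[-1,1]^n$. Given a tolerance $\gamma\in(0,1)$, an \emph{approximate projection} is a map $\Pi\colon[-1,2]^n\to\K$ such that
\begin{equation}\label{eq:proj}
\|\Psi(y)-\Pi(P)\|^2\le\|\Psi(y)-P\|^2+\gamma^2/(32n)\qquad\text{for all }y\text{ and }P.
\end{equation}
Algorithm~\ref{alg:fit} is an instance of multiaccuracy boosting~\citep{hebert2018,kim2019,gopalan2022}. It writes $r=\Psi(y)-p(x)$ for the current residual and $\mathbf{e}_i$ for the $i$-th unit vector. Every call and every estimate uses fresh examples.

\begin{algorithm}[h]
\caption{Residual Fitting}\label{alg:fit}
\begin{algorithmic}
\State Set $p(x)\equiv\Psi(0)$.
\Loop
\State For $i\le n$ and $\sigma=\pm1$, obtain $g_{i\sigma}$ from $\A$ at accuracy $\gamma/4$, using labels with $\E[\ell\mid x,y]=\sigma r_i$.
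\State Form the directions $\sigma g_{i\sigma}(x)\mathbf{e}_i$, \ $\sigma\mathbf{e}_i$, \ and $\sigma t(p(x))$ for $t\in\mathcal{T}$.
\State For each direction $D$, estimate $\E\langle r,D(x)\rangle$ to within $\gamma/4$.
\State If no estimate exceeds $\gamma/2$, return $p$.
\State Otherwise take a $D$ whose estimate does, and set $p(x)\gets\Pi\big(p(x)+\tfrac{\gamma}{4n}D(x)\big)$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:fit}
With probability at least $1-\delta$, Algorithm~\ref{alg:fit} stops after at most $32n^2/\gamma^2$ updates, and its output satisfies
\begin{equation}\label{eq:balanced}
|\E r_i|\le\gamma,\qquad|\E[r_ih_j(x)]|\le\gamma,\qquad|\E\langle r,t(p(x))\rangle|\le\gamma
\end{equation}
for all $i\le n$, $j\le u$ and $t\in\mathcal{T}$. Given $\Pi$, training and evaluating $p$ take polynomial time.
\end{proposition}
\noindent\emph{Remarks.} The proof is the usual potential argument; see Appendix~\ref{app:fit}.

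\medskip\noindent{\bf Constraint learning at slack zero.} Put $\gamma=\lambda=(\varepsilon/(128B^2v^4))^2$. Run Algorithm~\ref{alg:fit} with $\Psi(y)=y$, with $\K=[0,1]^v$, with clipping as $\Pi$, and with the tests $p\mapsto p_l\mathbf{e}_i$ for $i,l\le v$. Let $\hat\Sigma$ be an empirical average of $rr^{\tp}$ whose entries are within $\lambda/v$ of those of $\Sigma=\E[rr^{\tp}]$. Let $U$ be an integer matrix whose entries are within $1$ of those of $(\hat\Sigma+\lambda I)^{-1/2}$. Output
\begin{equation}\label{eq:C0}
C_0(x)=\{y'\in\B^v:\ \|Uy'-Up(x)\|_\infty\le 2v/\varepsilon\}.
\end{equation}
These are $v$ constraints $Uy'\in[b_{\min}(x),b_{\max}(x)]$. The matrix is fixed and has polynomially bounded integer entries, and perception supplies the bounds.

\medskip\noindent{\bf Constraint learning at slack one.} Let $\psi(y)$ list the $n_0=1+v+\binom v2$ multilinear monomials of degree at most two. Put $R=2(n_0+1)/\varepsilon$ and $\gamma=\lambda=\varepsilon/(24mRB^4)$. Run Algorithm~\ref{alg:fit} with $\Psi=\psi\psi^{\tp}$, with $\K$ the convex hull of the image of $\Psi$, and with the single test $M\mapsto\lambda(M+\lambda I)^{-1}$. Write $M(x)$ for the resulting predictor, and output
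\begin{equation}\label{eq:C1}
C_1(x)=\{y'\in\B^v:\ \psi(y')^{\tp}(M(x)+\lambda I)^{-1}\psi(y')\le R\}.
\end{equation}
This is one pseudo-Boolean inequality of degree four. The MaxSAT oracle is used only to compute $\Pi$.

\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:zero}
For a system of slack $0$, the construction~\eqref{eq:C0} is efficient, and with probability at least $1-\delta$ it satisfies $\err(C_0)\le\varepsilon$. In that event, whenever $C_0(x)$ contains a valid answer, every rule has its latent count recovered exactly:
\[
a^{\tp}h(x)=b-\round(w^{\tp}p(x)).
\]
\end{theorem}
\noindent\emph{Remarks.} The proof is in Appendix~\ref{app:zero}. The running time does not depend on the number of rules. Equality systems include exact cover, so the rules can be learned efficiently even when solving them is NP-hard. The theorem also covers arbitrary inequalities if each answer records, in unary, the amount by which every count exceeds its lower bound.

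The rows of $U$ enforce the true rules but need not resemble them. To recover the rules themselves, let $V$ be the span of the eigenvectors of $\hat\Sigma$ with eigenvalue at most $\sqrt\lambda$, and let $P_V$ be the orthogonal projector onto $V$. The \emph{leverage} of $w\in\B^v$ is $\sum_{i:w_i=1}(P_V)_{ii}$.

\begin{theorem}\label{thm:list}
Suppose the calls and estimates in the construction of $C_0$ succeeded, and let $1\le\tau\le v$ be an integer. From an orthonormal basis of $V$, in $v^{\tau+O(1)}\log(2/\delta)$ arithmetic operations, one can compute a list $\mathcal{L}\subseteq\B^v$ with the following property. With probability at least $1-\delta$, it contains the vector $w$ of every Boolean rule of leverage at most $\tau$. If it contains the vectors of all rules, then the Boolean equalities
\[
w^{\tp}y'=\round(w^{\tp}p(x)),\qquad w\in\mathcal{L},
\]
have error at most $\varepsilon$.
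\end{theorem}
\noindent\emph{Remarks.} The proof is in Appendix~\ref{app:list}. Under its hypothesis the theorem excludes the loss of rules that~\citep{li2023} call degeneracy. The rules may be linearly dependent and arbitrarily wide.

\begin{theorem}\label{thm:one}
For a system of slack at most $1$, the construction~\eqref{eq:C1} is efficient given a MaxSAT oracle, and with probability at least $1-\delta$ it satisfies $\err(C_1)\le\varepsilon$.
\end{theorem}
\noindent\emph{Remarks.} The proof is in Appendix~\ref{app:one}. In particular, polynomially many examples and calls to $\A$ carry all the information needed at slack one. The next theorem shows that the remaining obstacle is computational.

\begin{theorem}\label{thm:lwe}
Assume LWE. There is a distribution over instances $(h,\text{rules},\D,\A)$ with one Boolean rule of slack $1$, and with $u,v,B,d$ and the input length polynomial in $k$, on which every efficient learner has $\E[\err(C)]\ge1/2-o(1)$.
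\end{theorem}
\noindent\emph{Remarks.} The proof is in Appendix~\ref{app:lwe}. The input is a ciphertext and the answer is the randomness used to produce it. The latent count is an unbiased rounding of a real linear form in the ciphertext, and one unit of slack absorbs the rounding. The rule then says that the decryption noise is small. We construct invalid answers whose noise wraps around the modulus twice, and show that they cannot be told from valid ones.

The proof also gives a statement with no black box. If $z$ may be random given $x$, the same bound holds even when all the means $\E[z_j\mid x]$ are known affine functions of $x$.

\begin{theorem}\label{thm:two}
There is a distribution over instances with $\X=\B^k$, $u=4$, $v=2$, $d=O(k)$ and five fixed Boolean rules of slack at most $2$, on which every learner that uses at most $2^{k/2}$ examples and calls has $\E[\err(C)]\ge1/2-o(1)$.
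\end{theorem}
\noindent\emph{Remarks.} The proof is in Appendix~\ref{app:two}. The bound is unconditional, and it holds even if the learner is told the rules.

\section{Case Studies}\label{sec:cases}

We apply the results to three tasks from~\citep{li2023}. This section reports no experiments.

\subsection{Visual Sudoku Solving}

On an $n\times n$ board, let $z$ encode the given digits and $y$ the remaining ones, so that $u=v=n^3$. The rules read $Wz+Wy=\mathbf{1}$, where $W$ has $4n^2$ Boolean rows of width $n$. Theorem~\ref{thm:zero} learns correct constraints in time polynomial in $n$. This holds for any puzzle generator, any choice of clues and any dependence between the images of the cells.

\begin{proposition}\label{prop:sudoku}
In the setting of Theorem~\ref{thm:list}, if $\dim V=\operatorname{rank}W$, then every Sudoku rule has leverage at most $4$, for every board size.
\end{proposition}
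\noindent\emph{Remarks.} The proof is in Appendix~\ref{app:list}. The hypothesis says that no direction outside the span of the rules is predicted almost perfectly; for $n=9$ it reads $\dim V=249$. When it holds, Theorem~\ref{thm:list} lists all $4n^2$ rules in polynomial time, although there are $\binom{n^3}{n}$ possible supports.

\subsection{Path Planning and Chained XOR}

Encode a route on a grid by its directed edges. Flow conservation is a system of equalities. Obstacle avoidance says that the inflow of a cell plus its obstacle bit lies in $[0,1]$. Feasibility of such flows is therefore covered by Theorem~\ref{thm:one}, although optimality of the route is not.

The hard instance of Theorem~\ref{thm:two} is the XOR of two perceived bits. The chained XOR experiment of~\citep{li2023} succeeds with auxiliary variables, but its input bits are observed directly. By Theorem~\ref{thm:main}, that success has no general extension to latent bits.

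\section{Related Work}\label{sec:related}

{\bf Neuro-symbolic learning.} The cardinality representation and the least squares loss come from~\citep{li2023}. Wang, Tsamoura and Roth~\citep{wang2023} bound the sample complexity of empirical risk minimization under unambiguity conditions. They allow an unknown map from symbols to labels, and they draw the instances within an example independently. Tao et al.~\citep{tao2024} and He and Li~\citep{he2025} study when a given knowledge base determines the symbols. Bortolotti et al.~\citep{bortolotti2025} study identifiability when the reasoning layer is learned too. These works aim at recovering the symbols, whereas we aim at correct constraints and account for computation. Linear moments were used for indirect supervision with a known mechanism in~\citep{raghunathan2016}.

\medskip\noindent{\bf Constraint learning.} With observed symbols, linear equalities can be learned from positive examples by a closure algorithm~\citep{helmbold1992}. Directions of low variance serve as constraints in~\citep{fariha2021}, and the sublevel sets of the inverse moment matrix that appear in~\eqref{eq:C1} are those of~\citep{lasserre2016}. Our error criterion is close to the trustable verification of Balcan et al.~\citep{balcan2025}, whose general bounds concern sample complexity. Joshi et al.~\citep{joshi2025} study the weaker goal of producing one correct answer. Matching the moments of a demonstrator goes back to apprenticeship learning~\citep{abbeel2004}. We combine these tools with multiaccuracy~\citep{hebert2018,kim2019,gopalan2022}. The new point in our upper bounds is that tests against single symbols give soundness for every accepted answer.

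Theorem~\ref{thm:list} follows the pattern of information set decoding~\citep{prange1962} and of Karger's tree packing~\citep{karger2000}, with volume sampling~\citep{hough2006,avron2013} choosing the basis.

\medskip\noindent{\bf Hardness of learning.} Deriving hardness from public-key encryption is due to Kearns and Valiant~\citep{kearns1994}. Klivans and Sherstov~\citep{klivans2009} used lattice schemes for intersections of halfspaces. Those arguments place decryption inside the concept class. A single rule of slack one is easy to learn from observed symbols, being a quadratic equation, so our hardness has to come from the symbols being latent. We use a variant of Regev's scheme~\citep{regev2009}. The idea of faking encryption randomness by shifting it along the error vector comes from the deniable encryption of O'Neill, Peikert and Waters~\citep{oneill2011}. Golowich, Moitra and Rohatgi~\citep{golowich2024} separate reinforcement learning from supervised learning in a similar spirit.

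\section{Limitations}\label{sec:limitations}

{\bf The supervised learner.} Condition~\eqref{eq:oracle} idealizes network training, and agnostic learning is itself hard for many classes. Our upper bounds are reductions to it. Our lower bounds are worst-case statements about methods that use it as a black box, so a particular architecture or task may be easier. Theorem~\ref{thm:lwe} uses a wide rule, and it concerns constraints that can be checked in polynomial time.

\medskip\noindent{\bf Grounding and noise.} Theorem~\ref{thm:zero} recovers the counts that the rules use and makes no claim about individual symbols. The data need not determine them: the rule $z_1+z_2=y_1+y_2$ cannot tell $z=(0,1)$ from $z=(1,0)$. We assume that all demonstrations are valid. The polynomial exponents are large, and we have not optimized them.

\section{Conclusion}\label{sec:conclusion}

Given supervised learning, perception and unknown cardinality equalities can be learned together in polynomial time. One unit of slack, or one auxiliary variable, makes the problem cryptographically hard, although a MaxSAT oracle still solves it. With two, no amount of computation helps. The preference for equalities observed in~\citep{li2023} is therefore a property of the learning problem.

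\appendix

\section{Proof of Proposition~\ref{prop:fit}}\label{app:fit}

\underline{\bf Notations.} Unmarked norms are Euclidean for vectors and operator norms for matrices. When $\Psi$ is matrix-valued, Algorithm~\ref{alg:fit} and~\eqref{eq:proj} treat matrices as vectors of their entries.

\begin{proof}
Divide the failure probability equally among the polynomially many calls and estimates of the first $32n^2/\gamma^2+1$ rounds. By Hoeffding's inequality, each estimate needs polynomially many examples. Assume that all calls and estimates succeed.

A chosen direction has $\E\langle r,D\rangle\ge\gamma/4$ and $\|D\|^2\le n$. With $\eta=\gamma/(4n)$,
\[
\E\|r-\eta D\|^2\le\E\|r\|^2-\eta\gamma/2+\eta^2n=\E\|r\|^2-\gamma^2/(16n).
\]
By~\eqref{eq:proj}, each update lowers $\E\|r\|^2$ by at least $\gamma^2/(32n)$. The initial value is at most $n$, which bounds the number of updates.

At termination, every direction has $\E\langle r,D\rangle\le3\gamma/4$. This gives the first and third inequalities of~\eqref{eq:balanced}. For the second, \eqref{eq:oracle} yields $\sigma\E[r_ih_j]\le\sigma\E[r_ig_{i\sigma}]+\gamma/4\le\gamma$ for both signs $\sigma$. To evaluate $p(x)$, replay the updates.
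\end{proof}

\section{Proof of Theorem~\ref{thm:zero}}\label{app:zero}

\begin{proof}
Allow failure probability $\delta/2$ each to Proposition~\ref{prop:fit} and to the estimate $\hat\Sigma$, and assume both succeed. Then $\|\hat\Sigma-\Sigma\|\le\lambda$. Put $S=\hat\Sigma+\lambda I$, $G=S^{-1/2}$ and $R=2v/\varepsilon$. We have $S\succeq\Sigma$ and $S\succeq\lambda I$. The entries of $U$ are thus at most $\lambda^{-1/2}+1$ in absolute value, and the construction is efficient.

\underline{\bf The residual is small along every rule.} A rule gives $w^{\tp}y=b-a^{\tp}h(x)$ almost surely. Substitute this in one factor of $(w^{\tp}r)^2$:
\[
\E(w^{\tp}r)^2=\E\big[(w^{\tp}r)\,(b-a^{\tp}h(x)-w^{\tp}p(x))\big]\le\|w\|_1\big(|b|+\|a\|_1+\|w\|_1\big)\gamma\le\lambda B^2 .
\]
The three terms are bounded by the three inequalities of~\eqref{eq:balanced}. Hence
\begin{equation}\label{eq:small}
w^{\tp}\hat\Sigma w\le2\lambda B^2\qquad\text{and}\qquad\|w\|\le B .
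\end{equation}

\underline{\bf Most demonstrations are accepted.} We have $\E\|Gr\|^2=\operatorname{tr}(S^{-1}\Sigma)\le v$. By Markov's inequality, $\|Gr\|^2\le v/\varepsilon$ with probability at least $1-\varepsilon$. Since $r\in[-1,1]^v$, in that event $\|Ur\|_\infty\le\sqrt{v/\varepsilon}+v\le R$. So $y\in C_0(x)$.

\underline{\bf Accepted answers have the same counts.} Let $y'\in C_0(x)$ and $r'=y'-p(x)$. Then $\|Gr'\|_\infty\le R+v\le2R$. For any integer vector $w$ satisfying~\eqref{eq:small}, Cauchy--Schwarz gives
\[
(w^{\tp}r')^2\le(w^{\tp}Sw)\,\|Gr'\|^2\le3\lambda B^2\cdot4R^2v=48\lambda B^2v^3/\varepsilon^2<1/4 .
\]
Because $w^{\tp}y'$ is an integer,
\begin{equation}\label{eq:round}
w^{\tp}y'=\round(w^{\tp}p(x))\qquad\text{for all }y'\in C_0(x).
\end{equation}
If $C_0(x)$ contains one valid answer, the right side equals $b-a^{\tp}h(x)$ for every rule. Then all members of $C_0(x)$ are valid. This proves both claims.
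\end{proof}

\section{Proofs of Theorem~\ref{thm:list} and Proposition~\ref{prop:sudoku}}\label{app:list}

By~\eqref{eq:small} and the definition of $V$, the vector $w$ of any rule has squared distance at most $2B^2\sqrt\lambda$ from $V$. Hence
\begin{equation}\label{eq:dist}
\operatorname{dist}(w,V)\le1/(8v^2).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
If $V=\{0\}$, then every rule has $w=0$ and we return $\{0\}$. Otherwise let the columns of $O\in\mathbb{R}^{v\times\nu}$ be an orthonormal basis of $V$. Draw a set $J$ of $\nu$ rows with probability $\det(O_J)^2$. This is the determinantal process with kernel $P_V$. It can be sampled in polynomially many operations, and $\Pr[i\in J]=(P_V)_{ii}$~\citep{hough2006}.

For each $\pi\in\B^J$ with at most $\tau$ ones, round $OO_J^{-1}\pi$ coordinatewise. Add the result to $\mathcal{L}$ if it is Boolean and satisfies~\eqref{eq:small}. Repeat for $\lceil2(\tau+1)(v+\ln(1/\delta))\rceil$ independent sets $J$. The operation count is as claimed.

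We need the bound $\E\|O_J^{-1}\|_F^2\le v^2$, which is known from~\citep{avron2013}. By Cramer's rule, $\det(O_J)^2\|O_J^{-1}\|_F^2$ is the sum of the squared minors of $O_J$ of order $\nu-1$. Each set of $\nu-1$ rows lies in $v-\nu+1$ sets $J$. For each of the $\nu$ omitted columns, the squared minors of $O$ sum to $1$ by Cauchy--Binet. The expectation is therefore at most $\nu(v-\nu+1)\le v^2$.

Fix a Boolean rule of leverage at most $\tau$. The expected number of ones in $w_J$ equals its leverage. By Markov's inequality, $w_J$ has at most $\tau$ ones with probability at least $1/(\tau+1)$. Also, $\|O_J^{-1}\|^2>2(\tau+1)v^2$ has probability at most $1/(2(\tau+1))$. So with probability at least $1/(2(\tau+1))$, the pattern $w_J$ is tried and $\|O_J^{-1}\|\le2v^{3/2}$.

In that event, write $w=O\theta+\zeta$ with $\|\zeta\|\le1/(8v^2)$, by~\eqref{eq:dist}. Then
\[
\|OO_J^{-1}w_J-w\|=\|OO_J^{-1}\zeta_J-\zeta\|\le(2v^{3/2}+1)/(8v^2)<1/2,
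\]
so $w$ is added. A union bound over at most $2^v$ vectors gives the first claim.

For the second claim, every $w\in\mathcal{L}$ satisfies~\eqref{eq:round}. Suppose $y\in C_0(x)$, which has probability at least $1-\varepsilon$. Then $y$ satisfies all the listed equalities. Any other solution of them has the same count as $y$ in every rule, so it is valid.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sudoku}]
Index the variables by five coordinates: band, row within the band, stack, column within the stack, and digit. Each of the four families of rules sums over a fixed subset of these coordinates. Thus $W^{\tp}W$ is $n$ times a sum of four commuting orthogonal projectors, and its nonzero eigenvalues are at least $n$.

Let $P_*$ project onto the row space of $W$. Permuting the values of each coordinate preserves this space and acts transitively on the variables. Hence $(P_*)_{ii}=\operatorname{rank}W/n^3$. Each family sums to the all-ones vector, so $\operatorname{rank}W\le4n^2-1$.

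A unit vector in the row space equals $W^{\tp}\theta$ for some $\theta$ with $\|\theta\|\le n^{-1/2}$, and so $\|\theta\|_1\le2\sqrt n$. By~\eqref{eq:dist}, it lies within $\sqrt n/(4n^6)$ of $V$. The two spaces have equal dimension, so the same number bounds $\|P_V-P_*\|$. A rule has $n$ ones, and its leverage is at most $4-n^{-2}+n^{-9/2}/4\le4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

\begin{proof}
\underline{\bf The projection.} We use Frank--Wolfe steps~\citep{frank1956}. Let $n=n_0^2$ and $\xi=\gamma^2/(32n)$. Given $P$, start from $M=\Psi(0)$. Maximize $\langle P-M,\Psi(y)-M\rangle$ over $y\in\B^v$. The objective is a polynomial of degree four, so this is a weighted MaxSAT problem.

If the maximum is at most $\xi/2$, return $M$. Then~\eqref{eq:proj} holds, since
\[
\|\Psi(y)-P\|^2\ge\|\Psi(y)-M\|^2-2\langle P-M,\Psi(y)-M\rangle .
\]
Otherwise replace $M$ by $M+\frac{\xi}{2n}(\Psi(y)-M)$ for a maximizer $y$, and repeat. This lowers $\|P-M\|^2$ by at least $\xi^2/(4n)$. The initial value is at most $4n$, so there are at most $16n^2/\xi^2$ steps. The output has polynomial bit length independently of $P$.

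Every $M\in\K$ is positive semidefinite, so the test has entries in $[-1,1]$. Proposition~\ref{prop:fit} applies, and we assume~\eqref{eq:balanced} from now on. Since $M(x)\in\K$, there is a distribution $\pi_x$ on $\B^v$ with $M(x)=\E_{y'\sim\pi_x}\Psi(y')$.

\underline{\bf Most demonstrations are accepted.} The test inequality in~\eqref{eq:balanced} gives
\[
\E\big[\psi(y)^{\tp}(M(x)+\lambda I)^{-1}\psi(y)\big]\le\E\operatorname{tr}\big((M(x)+\lambda I)^{-1}M(x)\big)+\gamma/\lambda\le n_0+1 .
\]
Hence $\Pr[y\notin C_1(x)]\le\varepsilon/2$.

\underline{\bf Accepted answers are valid.} Fix a rule, with $\Delta\in\{0,1\}$. Put $H(x)=a^{\tp}h(x)-b$ and
\[
F_x(y')=(w^{\tp}y'+H)(w^{\tp}y'+H-\Delta)=(w^{\tp}y')^2+(2H-\Delta)\,w^{\tp}y'+H(H-\Delta).
\]
Because $\Delta\le1$, the value $F_x(y')$ is a nonnegative integer, and it vanishes exactly when the rule holds. Write $F_x(y')=c_x^{\tp}\psi(y')$. Then $\|c_x\|_1\le B(B+1)\le2B^2$, and in particular $F_x\le2B^2$.

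Now subtract $\E F_x(y)=0$ from $\E\,\E_{\pi_x}F_x$. The term $H(H-\Delta)$ cancels. Each remaining term is a multiple of an entry of the residual, or of such an entry times a single $h_j$. By~\eqref{eq:balanced},
\[
\E\,\E_{\pi_x}F_x\le B^2\gamma+(2B+1)B\gamma\le4B^2\lambda .
\]
Put $\Lambda(x)=c_x^{\tp}(M(x)+\lambda I)c_x=\E_{\pi_x}F_x^2+\lambda\|c_x\|^2$. Since $0\le F_x\le2B^2$, we obtain $\E\Lambda(x)\le12B^4\lambda$.

If some $y'\in C_1(x)$ violates the rule, then Cauchy--Schwarz gives $1\le F_x(y')^2\le R\,\Lambda(x)$. This event has probability at most $12RB^4\lambda=\varepsilon/(2m)$. Summing over the rules completes the proof.
\end{proof}

\section{A Supervised Learner That Reveals Nothing}\label{app:hide}

Both lower bounds use the following construction.

\begin{proposition}\label{prop:hide}
Let $\X$ be finite, let $k\ge1$, and let $\mu_1,\dots,\mu_u\colon\X\to[0,1]$. There is a routine $\A_0$ that depends only on $k$ and $\mu$, and there is for each $h$ a routine $\A_h$, with these properties.
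\begin{enumerate}
\item[(a)] $\A_h$ satisfies~\eqref{eq:oracle} with $O(k\gamma^{-4}\log(2|\X|)+\gamma^{-2}\log(2u/\delta))$ samples.
\item[(b)] If $\mu$ can be evaluated in polynomial time, so can $\A_0$ and its outputs.
\item[(c)] Let $(h,\D)$ be random. Suppose that, for each $j$ separately, the bits $(h_j(x))_{x\in\X}$ are independent with means $\mu_j(x)$, and $h_j$ is independent of $\D$. Then a learner that makes at most $T$ calls behaves identically with $\A_h$ and with $\A_0$, except with probability $Tue^{-k}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For a sample $(x_i,\ell_i)_{i\le N}$, put $\omega(x)=\frac1N\sum_{i:x_i=x}\ell_i$. Then $\sum_x|\omega(x)|\le1$. The \emph{score} of $g$ is $\sum_x\omega(x)g(x)$. Call $x$ \emph{heavy} if $|\omega(x)|>\gamma^2/(2k)$, and \emph{light} otherwise. There are at most $2k/\gamma^2$ heavy points.

Let $g_j$ equal $\mathbf{1}[\omega(x)>0]$ on heavy points and $\mu_j(x)$ on light points. The routine $\A_0$ returns the first $g_j$ of highest score, which proves (b). The routine $\A_h$ returns the same function, unless some $h_j$ beats its score by more than $\gamma/2$. In that case it returns an $h_j$ of highest score.

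The output of $\A_h$ scores at least $\max_j\mathrm{score}(h_j)-\gamma/2$. It lies in a fixed class that contains all $h_j$ and has size at most $u+u(2|\X|+1)^{2k/\gamma^2}$. With the stated sample size, Hoeffding's inequality puts all scores in this class within $\gamma/4$ of their expectations, with probability at least $1-\delta$. This proves (a).

For (c), run the learner with $\A_0$. For each $j$, every sample that it submits is then independent of $h_j$. Since $g_j$ is optimal on heavy points,
\[
\mathrm{score}(h_j)-\mathrm{score}(g_j)\le\sum_{x\text{ light}}\omega(x)\big(h_j(x)-\mu_j(x)\big).
\]
The light points satisfy $\sum\omega(x)^2\le\gamma^2/(2k)$. By Hoeffding's inequality, the right side exceeds $\gamma/2$ with probability at most $e^{-k}$. If this happens for no call and no $j$, then $\A_h$ gives the same reply at every step.
\end{proof}

In both applications $\log|\X|=O(k\log k)$ and $u$ is polynomial in $k$. So $\A_h$ is a supervised learner for $h$ with $d=O(k)$.

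\section{Proof of Theorem~\ref{thm:lwe}}\label{app:lwe}

\begin{proof}
Take $n,q,A,s,e$ as in the LWE assumption, and represent residues in $\{0,\dots,q-1\}$. We may assume $\|e\|_\infty\le k$, which fails with negligible probability. Put $Q=\lfloor n/4\rfloor$ and $K=\lfloor q/Q\rfloor=\Theta(k^6)$. Draw $f\in\{\pm1\}^n$ uniformly and independently, and set
\[
\bar e=e+Kf,\qquad c=(A^{\tp}s+\bar e)\bmod q=A^{\tp}s+\bar e-qt ,
\]
which defines $t\in\mathbb{Z}^n$. We call $(A,s,e,f)$ the \emph{key} and $(A,c)$ the \emph{public key}.

\underline{\bf Examples.} Given $\xi\in\{\pm1\}^n$ and a uniform $\rho\in\{0,\dots,K-1\}$, divide with remainder:
\[
A\xi=q\kappa+\alpha,\qquad c^{\tp}\xi+\rho=q\kappa_0+\beta .
\]
The \emph{pair generated by $\xi$} has input $x=(\alpha,\beta)\in\X=\mathbb{Z}_q^{k+1}$ and answer $(\xi,\kappa,\kappa_0)$. We encode the answer in bits below. The pair can be computed from the public key. Let $\D$ be its law when $\xi$ is uniform subject to $|f^{\tp}\xi|\le Q/4$. By Hoeffding's inequality, this condition removes probability $e^{-\Omega(n)}$.

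Define the real number $\theta(x)=\frac12+(\beta-s^{\tp}\alpha)/q$ and the integer $Y=t^{\tp}\xi+\kappa_0-s^{\tp}\kappa$. Substitution gives $\beta-s^{\tp}\alpha=\bar e^{\tp}\xi+\rho-qY$. So for every $\xi$,
\begin{equation}\label{eq:phase}
\theta(x)+Y=\frac12+\frac{\bar e^{\tp}\xi+\rho}{q}=\frac12+\frac{f^{\tp}\xi}{Q}+o(1),
\end{equation}
where the $o(1)$ is uniform in $\xi$, $\rho$ and the key.

\underline{\bf Latent symbols and the rule.} Independently for each $x\in\X$, make the following independent random choices. Let $H\in\{\lfloor\theta(x)\rfloor,\lceil\theta(x)\rceil\}$ have mean $\theta(x)$. For $1\le i\le k$, let $Z_i\in\B$ have mean $\alpha_i/q$. Then set $Z_0=H+\sum_is_iZ_i$. The key cancels from the mean of $Z_0$:
\[
\E Z_0=\theta(x)+s^{\tp}\alpha/q=\tfrac12+\beta/q .
\]
The latent integers are $Z_0,\dots,Z_k$, and the single rule is
\begin{equation}\label{eq:hardrule}
0\le Z_0-\sum_{i=1}^k s_iZ_i+t^{\tp}\xi+\kappa_0-s^{\tp}\kappa\le1 .
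\end{equation}
Its middle expression equals $H+Y$. Under $\D$, equation~\eqref{eq:phase} gives $\theta(x)+Y\in(0,1)$ for large $k$. Hence $H+Y\in\{0,1\}$, and all demonstrations are valid.

\underline{\bf Making the rule Boolean.} For large $k$, all variables and coefficients in~\eqref{eq:hardrule} have absolute value at most $L=3kq$. Encode a variable of value $N$ by $2L$ blocks of $2L$ bits. The first $L$ blocks contain $L+N$ ones each, and the other $L$ contain $L-N$ ones each. For a coefficient $\phi$, the number $\phi N+|\phi|L$ is the sum of the bits in $|\phi|$ blocks, taken from the first group if $\phi>0$ and from the second otherwise. So~\eqref{eq:hardrule} becomes one Boolean rule of slack $1$ on polynomially many bits.

In the answer $y$, put the ones first in each block. In $h(x)$, place them uniformly at random in each block, independently for each $x$. Given the key, the values $(h_j(x))_x$ of any one latent bit are independent. Their means $\mu_j(x)=(L\pm\E Z_i)/(2L)$ are affine in $x$ and do not depend on the key. Thus each $h_j$ is independent of the key, and hence of $\D$.

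We give the learner $\A_h$. By Proposition~\ref{prop:hide}, replacing it with $\A_0$ changes the expected error negligibly. Let $C$ be the output with $\A_0$.

\underline{\bf Forged answers.} Draw $\sigma$ from the law of $f^{\tp}\xi$ under $\D$. This law does not depend on $f$. Draw $\xi'$ uniformly from
\[
\{\xi'\in\{\pm1\}^n:\ f^{\tp}\xi'=\sigma+2Q\}.
\]
The set is nonempty, because the parity is right and $|\sigma+2Q|\le9n/16$. Let $(x',y')$ be the pair generated by $\xi'$, and let $(x,y)$ be a fresh example from $\D$. We prove three claims.

\emph{Claim 1: $y'$ is invalid for $x'$.} By~\eqref{eq:phase}, this pair has $\theta(x')+Y\in(2,3)$. So $H+Y\ge2$.

\emph{Claim 2: the laws of $(\text{key},x)$ and $(\text{key},x')$ are at total variation distance $o(1)$.} Given the key, an input is determined by $\alpha$ and $\varphi=(\beta-s^{\tp}\alpha)\bmod q$. Writing $\sigma=f^{\tp}\xi$ in the genuine case, we have
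\[
\varphi\equiv K\sigma+\rho+e^{\tp}\xi\quad\text{for }x,\qquad
\varphi\equiv K\sigma+\rho+e^{\tp}\xi'+2(KQ-q)\quad\text{for }x'.
\]
In both cases the terms after $K\sigma+\rho$ are independent of $\rho$ and have total size at most $nk+2Q$. The vector $\alpha$ is also independent of $\rho$. Since $\rho$ is uniform on $K$ consecutive integers, deleting these terms changes either joint law by at most $(nk+2Q)/K=o(1)$.

Now condition on $(s,e,f,\sigma,\rho)$, whose law is the same in both cases. Each of $\xi$ and $\xi'$ is then independent of $A$ and uniform on a set of size $\binom nj\ge2^{j}$, for some $j$ with $7n/32\le j\le n/2$. Because $q$ is an odd prime, the maps $\xi\mapsto A\xi\bmod q$ form a universal hash family on $\{\pm1\}^n$.

The leftover hash lemma~\citep{hill1999} concerns a universal family with range size $N_1$, applied to a uniform element of a set of size $N_2$. It states that the hash function and its value are jointly within $\frac12\sqrt{N_1/N_2}$ of uniform. Here that distance is at most $\frac12\sqrt{q^k2^{-7n/32}}=o(1)$. In both cases we may therefore replace $\alpha$ by an independent uniform vector, and the two laws then coincide.

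\emph{Claim 3: $|\Pr[y\in C(x)]-\Pr[y'\in C(x')]|=o(1)$.} Consider the following polynomial-time procedure $\mathrm{Test}(A,c,\xi^*)$. It generates training pairs from unconditioned uniform vectors $\xi$ and runs the learner with $\A_0$. It then reports whether the learned constraints accept the pair generated by $\xi^*$. Both training and checking are cut off at their polynomial time bounds.

Dropping the condition $|f^{\tp}\xi|\le Q/4$ from polynomially many examples has a negligible effect. So the two probabilities in the claim are, up to negligible terms, the acceptance probabilities of $\mathrm{Test}(A,c,\xi^{\circ})$ and $\mathrm{Test}(A,c,\xi')$, where $\xi^{\circ}$ is an independent uniform vector.

Given an LWE challenge $(A,c_0)$, we can draw $f$, set $c=(c_0+Kf)\bmod q$, and run either experiment. This is possible because sampling $\xi'$ needs only $f$. By LWE, both acceptance probabilities change negligibly when $c_0$ is made uniform. But then $(A,c)$ is independent of $(f,\xi')$. Moreover $\xi'$ is uniform on $\{\pm1\}^n$, since its coordinatewise product with the uniform vector $f$ is independent of $f$. The two experiments are now identical, which proves the claim.

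\underline{\bf Conclusion.} By definition, $\E[\err(C)]\ge1-\Pr[y\in C(x)]$. Given the key, both test pairs are independent of $(h,C)$. Claims 2, 1 and 3, in this order, give
\begin{align*}
\E[\err(C)]&\ge\Pr[C(x)\text{ contains an answer invalid for }x]\\
&\ge\Pr[C(x')\text{ contains an answer invalid for }x']-o(1)\\
&\ge\Pr[y'\in C(x')]-o(1)\ \ge\ \Pr[y\in C(x)]-o(1).
\end{align*}
Adding the two bounds gives $\E[\err(C)]\ge1/2-o(1)$.

The run with $\A_0$ never consults $h$. The same argument therefore applies if the latent bits are drawn afresh for every example and the learner is simply given $\mu$. This is the statement in the remarks after the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

\begin{proof}
Let $h_1,h_2\colon\B^k\to\B$ be independent uniformly random functions, and let $h_3=1-h_1$ and $h_4=1-h_2$. Draw $x$ uniformly, and put $y_1=\Phi(x):=h_1(x)\oplus h_2(x)$ and $y_2=1-y_1$.

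The rules are $y_1+y_2=1$ and the four clauses that define $y_1=z_1\oplus z_2$. Complements are available as variables, so each clause says that a sum of three variables lies in $[1,3]$. Every input has exactly one valid answer.

Each $h_j$ is a uniformly random function that is independent of $\Phi$, and hence of $\D$. Give the learner the routine $\A_h$ of Proposition~\ref{prop:hide}, with $\mu_j\equiv1/2$. Replacing it by $\A_0$ changes the expected error by at most $4\cdot2^{k/2}e^{-k}$.

With $\A_0$, the output $C$ depends on $\Phi$ only through the examples. A fresh $x$ differs from all training inputs with probability at least $1-2^{-k/2}$. In that event $\Phi(x)$ is a uniform bit independent of $C(x)$. Success at $x$ requires $C(x)=\{(\Phi(x),1-\Phi(x))\}$, which then has probability at most $1/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
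The upper bounds are Theorems~\ref{thm:zero} and~\ref{thm:one}. An end-to-end learner run with $\varepsilon=\delta=1/10$ has expected error at most $1/5$ on every instance. So Theorems~\ref{thm:lwe} and~\ref{thm:two} give the lower bounds.

With no auxiliary variable we are in case (i). Suppose there is one, $\chi$, and that it occurs in some rule. That rule reads $\chi=S(z,y)$ for an integer affine form $S$. The system is equivalent to $0\le S\le1$ together with the equalities obtained by substituting $S$ for $\chi$. This is a system of slack at most $1$ with $B$ at most doubled. Conversely, a rule $b\le S\le b+1$ is equivalent to $S+\chi=b+1$. So both halves of (ii) carry over.

Finally, the equalities $z_1+z_2+y_1+\chi_1+\chi_2=2$ and $\chi_1-\chi_2=0$ have a solution $\chi\in\B^2$ exactly when $y_1=z_1\oplus z_2$. They can replace the four clauses in Appendix~\ref{app:two}, which gives (iii).
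\end{proof}

\end{document}
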